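# Rate–Precision Regions for Quantum Communication and Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a receiver can decode while it also estimates a scalar parameter of a quantum channel, allowing entangled codewords and collective measurements. For every finite-dimensional channel family that meets a regularity condition, we derive a single-letter formula for the entanglement-assisted region of rate and precision, with or without feedback. Precision is measured on the scale where the squared error decays as the inverse block length. We also derive the unassisted region for qubit transmission over regular degradable channels of positive capacity. It follows that the reported factor-of-four penalty for ancilla-free phase sensing under amplitude damping is absent when the transmissivity $\eta$ exceeds $1/2$. We then obtain the entanglement-assisted region of the energy-constrained optical channel with loss, $N_a$ thermal photons and von Mises dephasing. For $N_a=0$ or $N_a\ge2\eta-1$, we prove a Fisher information bound for all unassisted codes. In this range and without dephasing, the bound is attained at the full classical capacity, so the two tasks do not compete. With dephasing, we give inner and outer bounds on the unassisted precision.

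## I. Introduction

Integrated sensing and communication uses one signal both to carry data and to measure the channel. Its basic limit is the set of data rates and estimation errors that one code can achieve together [2]. In quantum integrated sensing and communication (QISAC), this set is harder to find. Decoding disturbs the state needed for sensing. Moreover, the best probes are entangled across channel uses, so the quantum Fisher information (QFI) of a codeword is not a sum over its symbols.

Mitsiou and Krikidis [1] recently posed the problem for an optical link with loss, thermal noise and dephasing, whose mean phase is unknown to the receiver. They analyzed uncoded binary phase-shift keying (BPSK) with heterodyne detection and bounded the QFI of coherent states. They then found when a division of the photons between pilots and data meets both requirements. We ask which requirements can be met by any transmitter and receiver.

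### A. Literature review

Exact QISAC regions are known for fixed signal alphabets. Wang et al. [3] treated classical–quantum channels with a discrete parameter. Munar-Vallespir and Nötzel [4] treated reflectivity detection over a lossy channel and found no tradeoff in their model. Closest to our problem, Khabbazi Oskouei and Mancini [7] derived a rate–QFI region for product codewords and a separate sensor that knows the message. Particular entanglement-assisted schemes were studied in [5], [6].

The two tasks are well understood separately. The entanglement-assisted capacity was found in [8]. Purification bounds on the QFI were developed in [9]–[11], and Zhou and Jiang [12] attained them asymptotically with noiseless ancillas, error correction and spin squeezing. The ancillas can be removed when the noise is Markovian and fast control is available [14]. For amplitude damping, a limit four times smaller than the purification bound was derived in [13] from permutation-symmetric probes. It is quoted in [11], [12] as the limit of all ancilla-free parallel strategies. In optics, the limit set by dephasing at unbounded energy was found in [15], and a purification bound for thermal loss in [16].

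### B. Motivation & Contribution

Product codewords generally miss the metrological limit even at zero rate, and optimal probes are not designed to carry data. In addition, purification bounds remain valid when the receiver holds an idler, so they need not be tight for an unassisted link. We address both gaps. The contributions are as follows.

- We find the entanglement-assisted rate–precision region of every regular finite-dimensional family (Theorem 1). Its endpoints are the capacity of [8] and the precision limit of [12].
- We find the unassisted region for qubit transmission over regular degradable channels of positive capacity (Theorem 2). For amplitude damping with $\eta>1/2$, ancilla-free probes reach four times the limit of [13].
- We find the entanglement-assisted region of the channel of [1] at every photon budget (Theorem 3).
- For $N_a=0$ or $N_a\ge2\eta-1$, we prove a QFI bound for arbitrary multimode inputs without an idler (Proposition 4). Without dephasing, it determines the unassisted classical region exactly (Theorem 4). This range includes the values $\eta=0.8$, $N_a=2$ used in [1].

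### Structure of the paper

Section II defines the channels and codes. Sections III and IV treat general channels with and without assistance, and Section V treats the optical channel. Section VI evaluates the formulas and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Channels

Let $U_\phi=e^{i\phi\hat n}$ and $W(\xi)=\exp(\xi a^\dagger-\bar\xi a)$. The thermal-loss channel $\mathcal L$, with $\eta\in(0,1]$ and $N_a\ge0$ added photons, is defined by

$$\mathcal L^\dagger(W(\xi))=e^{-\nu|\xi|^2/2}\,W(\sqrt\eta\,\xi),\qquad \nu=2N_a+1-\eta. \tag{1}$$

The *optical channel* of [1] is

$$\mathcal N_\Delta(\rho)=\mathbb E\big[U_\Phi\,\mathcal L(\rho)\,U_\Phi^\dagger\big]. \tag{2}$$

The phases $\Phi$ are independent across uses. They follow a von Mises law with unknown mean $\Delta$ and known concentration $\kappa\in(0,\infty]$, where $\kappa=\infty$ means no dephasing. We write $A_m=I_m(\kappa)/I_0(\kappa)$, so that $1-A_2=2A_1/\kappa$. The noiseless case $\nu=0$, $\kappa=\infty$ is excluded.

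More generally, let $\mathcal N_\theta(\rho)=\operatorname{tr}_E V_\theta\rho V_\theta^\dagger$, where the isometry $V_\theta:A\to BE$ is continuously differentiable near $\theta_0$. Dots denote derivatives in $\theta$, and an omitted subscript means $\theta=\theta_0$. A bounded Hermitian operator $h$ on $E$ is *admissible* at $\theta$ if

$$V_\theta^\dagger(\dot V_\theta-ihV_\theta)=0. \tag{3}$$

A finite-dimensional family is *regular* if:

1. its Kraus operators are linearly independent at $\theta_0$, that is, the dilation is minimal;
2. every $h$ admissible at $\theta_0$ extends to a continuous admissible family $h_\theta$ near $\theta_0$.

The second condition holds with constant $h$ when $V_\theta=Ve^{i\theta G}$. It also holds when the products $K_i^\dagger K_j$ of the Kraus operators span all matrices, because (3) is then a surjective linear system.

### B. Codes

A code sends one of $M$ equiprobable messages in $n$ channel uses. The receiver outputs a message and an estimate $\hat\theta$. Neither terminal knows $\theta$. A pair $(R,J)\in[0,\infty)^2$ is *achievable* if there are an interval $\Theta$ around $\theta_0$, independent of $n$, and codes with

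$$\liminf_n\frac{\log_2M}{n}\ge R,\qquad \sup_{\theta\in\Theta}P_{\rm e}\to0,\qquad \limsup_n\,n\sup_{\theta\in\Theta}\mathbb E(\hat\theta-\theta)^2\le\frac1J. \tag{4}$$

The closure of the achievable set is denoted by $\mathcal C$ without assistance, and by $\mathcal C_{\rm E}$ with unlimited prior entanglement.

The region $\mathcal Q$ is defined likewise for unassisted transmission of half of a maximally entangled state of rank $M$. Here $P_{\rm e}$ is the entanglement infidelity after the estimate has been produced.

For the optical channel, $\Theta$ must be the whole circle and the error is measured along it. The mean number of transmitted photons is at most $nN_s$, where $N_s>0$.

### C. Information quantities

Let $\varphi_{ZA}$ purify $\rho$, let $\omega_{ZB}=\mathcal N(\varphi)$, and let $H$ denote entropy in bits. Define

$$\mathcal I(\rho)=I(Z;B)_\omega,\qquad \mathcal I_{\rm c}(\rho)=\mathcal I(\rho)-H(\rho),$$

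$$\mathcal F(\rho)=4\inf_{h\ \text{admissible}}\big\|(\dot V-ihV)\varphi\big\|^2. \tag{5}$$

An empty infimum is $+\infty$. As an infimum of nonnegative linear functions of $\rho$, $\mathcal F$ is concave and upper semicontinuous.

We use the variational form of the QFI [17], over bounded Hermitian $L$:

$$J_{\rm Q}(\sigma)=\sup_L\big\{2\operatorname{tr}L\dot\sigma-\operatorname{Var}_\sigma L\big\}=\sup_L\frac{(\operatorname{tr}L\dot\sigma)^2}{\operatorname{Var}_\sigma L}. \tag{6}$$

If $\Omega_\theta$ purifies $\sigma_\theta$ and a Hermitian $h$ acts on the purifying system, then

$$\operatorname{tr}L\dot\sigma=2\operatorname{Re}\langle L\Omega,\dot\Omega-ih\Omega\rangle,\qquad J_{\rm Q}(\sigma)\le4\|\dot\Omega-ih\Omega\|^2. \tag{7}$$

## III. The Entanglement-Assisted Region

The variance of an output observable $L$ has two parts. One is the variance of $\mathcal N^\dagger(L)$ in the input. The other is added by the channel and is the mean of

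$$\Gamma(L)=\mathcal N^\dagger(L^2)-\mathcal N^\dagger(L)^2 .$$

We first show that deleting the input part from (6) gives exactly $\mathcal F$. In Propositions 1 and 2, $A$ and $Z$ are finite-dimensional, $\rho$ has full rank, and the dilation is minimal. The spaces $B$ and $E$ may be infinite-dimensional.

**Proposition 1 (Moment form of $\mathcal F$).** *With $L$ ranging over bounded Hermitian operators on $ZB$,*

$$\mathcal F(\rho)=\sup_L\big\{2\operatorname{tr}L\dot\omega-\langle\varphi|\Gamma(L)|\varphi\rangle\big\}. \tag{8}$$

*Proof:* See Appendix A. ∎

The input part can be removed by squeezing a single collective variable. This changes the entropies by a vanishing amount per use.

**Proposition 2 (Squeezing at no cost in rate).** *For every $J<\mathcal F(\rho)$ there are pure states $\Psi_k$ on $Z^kA^k$ whose single-use marginals tend to $\varphi$, and whose outputs $\omega_k=\mathcal N^{\otimes k}(\Psi_k)$ satisfy*

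$$\frac{H(Z^k)}k\to H(\rho),\qquad \liminf_k\frac{I(Z^k;B^k)}k\ge\mathcal I(\rho),\qquad \liminf_k\frac{J_{\rm Q}(\omega_k)}k>J .$$

*Proof:* Choose $L$ with $\operatorname{tr}L\omega=0$, and $s>0$, such that the expression in (8) exceeds $J+1/(4s)$. Set

$$Y=\mathcal N^\dagger(L),\qquad \bar Y=k^{-1/2}\sum_{j=1}^kY_j,\qquad \Psi_k\propto e^{-s\bar Y^2}\varphi^{\otimes k}.$$

By Jensen's inequality, the unnormalized vector has norm at least $e^{-s\|Y\|^2}$.

Write $e^{-s\bar Y^2}=\mathbb E\,e^{it\bar Y}$, with $t$ Gaussian of mean zero and variance $2s$. Since $e^{it\bar Y}$ is a product unitary,

$$\big\|(1-|\varphi\rangle\langle\varphi|_j)\,e^{it\bar Y}\varphi^{\otimes k}\big\|\le|t|\,\|Y\|/\sqrt k .$$

Hence, for every $j$, $\Psi_k$ is within $O(k^{-1/2})$ of a product of $\varphi$ at position $j$ with a state of the other positions.

Conditional entropy is uniformly continuous, with a modulus that depends only on the dimension of its first argument [18]. Therefore

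$$H(Z^k)=\sum_jH(Z_j|Z^{j-1})=kH(\rho)+o(k),$$

$$H(Z^k|B^k)\le\sum_jH(Z_j|B_j)=kH(Z|B)_\omega+o(k).$$

This proves the first two claims.

For the third, use $\sum_jL_j$ in (6). Its mean has slope $k\operatorname{tr}L\dot\omega+o(k)$, and its second moment is

$$k\langle\Gamma(L)\rangle_\varphi+k\langle\bar Y^2\rangle_{\Psi_k}+o(k).$$

Under $\varphi^{\otimes k}$, $\bar Y$ converges in law to a centered Gaussian of some variance $v$. The functions $e^{-2sy^2}$ and $y^2e^{-2sy^2}$ are bounded and continuous. Thus $\langle\bar Y^2\rangle_{\Psi_k}\to v/(1+4sv)\le1/(4s)$, which completes the proof. ∎

Squeezed blocks will serve as the letters of a code. The next statement is a version of the product-codeword result of [7] in which the decoder itself does the sensing.

**Proposition 3 (Decoding followed by estimation).** *Let $\sigma_{x,\theta}$ be finitely many states, continuously differentiable in trace norm. Let $q$ be a distribution on $x$ with Holevo information $\chi$ at $\theta_0$. Suppose that $R<\chi$ or $R=0$, and that $J<\sum_xq_xJ_{\rm Q}(\sigma_x)$. Then $(R,J)$ is achievable per letter, with all codeword types arbitrarily close to $q$. The maximal decoding error is exponentially small, uniformly on $\Theta$.*

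*Proof:* See Appendix B. ∎

**Theorem 1.** *For every regular finite-dimensional family,*

$$\mathcal C_{\rm E}=\bigcup_\rho\big\{(R,J):R\le\mathcal I(\rho),\ J\le\mathcal F(\rho)\big\}. \tag{9}$$

*The region is unchanged by noiseless quantum feedback after each use.*

*Proof:* See Appendix C. ∎

Both functions in (9) are concave, so the boundary is given by a convex program over one input state. The tasks compete exactly when $\mathcal I$ and $\mathcal F$ have no common maximizer. If no $h$ is admissible, which is the Heisenberg case of [12], every finite $J$ is compatible with full capacity.

## IV. Qubit Transmission Without Assistance

The code of Theorem 1 can be run on superpositions of messages. When $\mathcal I_{\rm c}(\rho)>0$, it then creates more entanglement than it consumes, and the channel can supply its own idlers.

**Theorem 2.** *For a regular finite-dimensional family, $\mathcal Q$ contains all pairs with $R\le\mathcal I_{\rm c}(\rho)$ and $J\le\mathcal F(\rho)$ whenever $\mathcal I_{\rm c}(\rho)>0$. If $\mathcal N_{\theta_0}$ is degradable and has positive quantum capacity, then*

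$$\mathcal Q=\bigcup_\rho\big\{(R,J):R\le\mathcal I_{\rm c}(\rho),\ J\le\mathcal F(\rho)\big\}. \tag{10}$$

*Proof:* See Appendix D. ∎

For the channels covered by (10), ancillas and feedback therefore do not increase the largest achievable $J$.

**Corollary 1 (Amplitude damping).** *Let the rotation $e^{i\theta|1\rangle\langle1|}$ be followed by amplitude damping with survival probability $\eta\in(1/2,1)$. Then $\mathcal Q$ consists of the pairs that satisfy, for some $p\in[0,1]$,*

$$R\le h_2(\eta p)-h_2((1-\eta)p),\qquad J\le\frac{4\eta p}{1-\eta}, \tag{11}$$

*where $h_2$ is the binary entropy. In particular, the best ancilla-free parallel QFI per use tends to $4\eta/(1-\eta)$.*

*Proof:* The channel is degradable with positive capacity. Equation (3) reads $V^\dagger hV=|1\rangle\langle1|$, and its only solution is $h=|1\rangle\langle1|/(1-\eta)$. Hence $\mathcal F(\rho)=4\eta p/(1-\eta)$ with $p=\langle1|\rho|1\rangle$. For fixed $p$, concavity and phase covariance show that the diagonal state maximizes $\mathcal I_{\rm c}$. The last claim follows from (20) and (21) below, since the QFI does not depend on $\theta$. ∎

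The value $\eta/(1-\eta)$ of [13] is thus not a limit on general ancilla-free probes when $\eta>1/2$.

## V. The Dephasing Channel With Thermal Noise

Restrict (2) to inputs with at most $d$ photons, and let $\tau_j$ be the state of the environment for the Fock input $|j\rangle$. Identify a distribution $p$ on $\{0,\dots,d\}$ with a Fock-diagonal state, and define

$$\mathcal F_d(p)=4\inf_h\Big\{\sum_{j=0}^dp_j\operatorname{tr}\tau_j(h-j)^2\ :\ \operatorname{tr}\tau_jh=j\ \text{ for } 0\le j\le d\Big\}. \tag{12}$$

This is four times the least variance with which the environment can estimate the photon number without bias.

**Theorem 3.** *For the optical channel, $\mathcal C_{\rm E}$ is the closure of*

$$\bigcup_{d}\ \bigcup_{p:\ \sum_j jp_j\le N_s}\big\{(R,J):R\le\mathcal I(p),\ J\le\mathcal F_d(p)\big\}. \tag{13}$$

*For each such $p$ with $\mathcal I_{\rm c}(p)>0$, $\mathcal Q$ contains the pairs with $R\le\mathcal I_{\rm c}(p)$ and $J\le\mathcal F_d(p)$. For pure dephasing ($\eta=1$, $N_a=0$), the closure of these pairs is all of $\mathcal Q$.*

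*Proof:* See Appendix E. ∎

### A. QFI bounds for entangled codewords

Define $J_{\rm E}$ and $J_0$ by

$$\frac1{J_{\rm E}}=\frac{N_a+1-\eta}{4\eta N_s}+\frac{N_a}{4\eta(N_s+1)},\qquad \frac1{J_0}=\frac{2N_a+1-\eta}{4\eta N_s}, \tag{14}$$

and consider the condition

$$N_a=0\quad\text{or}\quad N_a\ge2\eta-1. \tag{15}$$

It holds for every $\eta\le1/2$, and whenever $\mathcal L$ is entanglement breaking ($N_a\ge\eta$).

**Proposition 4 (Bounds with and without an idler).** *Let $\kappa=\infty$. Consider any $n$-mode input with bounded photon number and mean at most $nN_s$.*

*(a) With an arbitrary idler at the receiver, the output QFI is at most $nJ_{\rm E}$.*

*(b) Without an idler, and under (15), it is at most $nJ_0$.*

*Proof:* See Appendix F. ∎

For $N_a=0$ both parts are the bound of [10], and part (a) is of the type derived in [16]. The new statement is (b) for $N_a>0$, where $J_0<J_{\rm E}$. Its proof uses an operator identity that fails once the observable also acts on an idler.

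**Corollary 2.** *For $\kappa=\infty$, $\mathcal C_{\rm E}=[0,C_{\rm E}]\times[0,J_{\rm E}]$. Here $C_{\rm E}$ is the entanglement-assisted capacity, which is the value of $\mathcal I$ at the thermal input of mean $N_s$ [19]. If that input has positive coherent information, then $(0,J_{\rm E})\in\mathcal C$.*

*Proof:* See Appendix G. ∎

### B. Classical communication without assistance

Let $g(x)=(x+1)\log_2(x+1)-x\log_2x$.

**Theorem 4.** *The following hold for the optical channel.*

*(a) Let $\alpha$ be drawn from a finite coherent-state constellation with $\mathbb E|\alpha|^2\le N_s$ and output Holevo information $\chi$. Then $(\chi,J_{\rm sq})\in\mathcal C$, where*

$$J_{\rm sq}=\mathbb E\left[\left(\frac1{\kappa A_1}+\frac{2N_a+1-\eta A_1^2}{4\eta A_1^2|\alpha|^2}\right)^{-1}\right]. \tag{16}$$

*(b) Under (15), every $(R,J)\in\mathcal C$ satisfies*

$$\frac1J\ge\frac1{\kappa A_1}+\frac{2N_a+1-\eta}{4\eta N_s}. \tag{17}$$

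*(c) Under (15) and for $\kappa=\infty$,*

$$\mathcal C=\big[0,\ g(\eta N_s+N_a)-g(N_a)\big]\times\Big[0,\ \frac{4\eta N_s}{2N_a+1-\eta}\Big]. \tag{18}$$

*Proof:* See Appendix H. ∎

The transmitter in (a) spreads one squeezed mode over each block, as in distributed sensing [21], and chooses that mode according to the data. For BPSK, $1/J_{\rm sq}$ equals the upper bound of [1] on the coherent-state quantum Cramér–Rao bound, lowered by exactly $1/(4N_s)$. The right side of (17) is the lower bound of [1], lowered by the same amount.

Some condition like (15) is necessary. For any $\eta>1/2$ and small enough $N_a>0$, the thermal coherent information is positive. Corollary 2 then gives the unassisted precision $J_{\rm E}>J_0$.

## VI. Numerical Results

Table I evaluates the closed forms for $\eta=0.8$, $N_a=2$, $N_s=1$ and $\kappa=\infty$. The optimal unassisted code improves on the precision of the best coherent-state scheme by 19% at the same rate.

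**Table I. Rate and precision without dephasing.**

| Scheme | $R$ (bits per use) | $J$ |
|---|---|---|
| Coherent states, heterodyne receiver | 0.341 | 0.533 |
| Coherent states, optimal receiver | 0.405 | 0.640 |
| Optimum without assistance | 0.405 | 0.762 |
| Optimum with entanglement | 0.586 | 1.000 |

For $\kappa=20$ and the same other values, the bound of [1] limits coherent BPSK to $J\le0.620$. Squeezed BPSK keeps the same Holevo rate and achieves $J\approx0.692$. No unassisted code exceeds $J\approx0.733$.

Amplitude damping shows a strict tradeoff. For $\eta=0.8$, (11) gives the boundary points $(0.502,\,8)$, $(0.361,\,12)$, $(0.175,\,14.4)$ and $(0,\,16)$. The limit of [13] for this channel is $J=4$.

## VII. Conclusion

For regular channels with entanglement assistance, and for qubits over regular degradable channels of positive capacity, a sensing requirement acts as one concave constraint on the average input state. For the thermal-loss channel under (15), unassisted communication and phase sensing are simultaneously optimal, and pilots need only a vanishing share of the resources.

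The results are asymptotic and use collective decoding. We have not determined the unassisted classical region for finite $\kappa$, or for $0<N_a<2\eta-1$. The tradeoff on the $n^{-2}$ error scale in the Heisenberg case also remains open.

## Appendix A. Proof of Proposition 1

Let $\psi=V\varphi$ and $\Pi=1_Z\otimes VV^\dagger$, which is a projector of finite rank. Then $\langle\Gamma(L)\rangle_\varphi=\|(1-\Pi)L\psi\|^2$. Since $\rho$ has full rank, $h$ is admissible exactly when $\Pi(\dot\psi-ih\psi)=0$. Denote the supremum in (8) by $K$.

For admissible $h$, put $u=\dot\psi-ih\psi$. By (7),

$$\operatorname{tr}L\dot\omega=2\operatorname{Re}\langle(1-\Pi)L\psi,u\rangle. \tag{19}$$

Completing the square gives $K\le4\|u\|^2$, so $K\le\mathcal F(\rho)$.

For the reverse inequality, assume $K<\infty$ and use the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The real subspaces $\mathcal X=\{L\psi\}$ and $\mathcal Y=\{ih\psi\}$, over all bounded Hermitian $L$ and $h$, are orthogonal.

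Their sum is dense. To see this, regard vectors as Hilbert–Schmidt operators from $E^*$ to $ZB$. A vector $v$ orthogonal to both subspaces satisfies $v\psi^\dagger+\psi v^\dagger=0$ and $v^\dagger\psi=\psi^\dagger v$. Hence $v\psi^\dagger\psi+\psi\psi^\dagger v=0$, and pairing with $v$ gives $v\psi^\dagger=0$. Minimality means that $\psi^\dagger$ has dense range, so $v=0$. Thus $\mathcal X^\perp=\overline{\mathcal Y}$.

Rescaling $L$ in (8) gives

$$|2\operatorname{Re}\langle x,\dot\psi\rangle|\le\sqrt K\,\|(1-\Pi)x\|\qquad(x\in\mathcal X).$$

By the Riesz theorem there is $u$ with $\Pi u=0$, $4\|u\|^2\le K$ and $y:=\dot\psi-u\in\mathcal X^\perp$.

Choose $y_j\in\mathcal Y$ with $y_j\to y$. The space $\Pi\mathcal Y$ is finite-dimensional, so it contains $\Pi y$, and $\Pi$ has a bounded right inverse from it into $\mathcal Y$. Correcting $y_j$ with this inverse, we may assume that $\Pi y_j=\Pi y=\Pi\dot\psi$. Then $y_j=ih_j\psi$ with $h_j$ admissible, and $4\|\dot\psi-y_j\|^2\to4\|u\|^2\le K$. ∎

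## Appendix B. Proof of Proposition 3

*Decoding.* For $R=0$ use one codeword. Otherwise fix $R<R'<\chi$ and a small $\epsilon>0$. The constant-composition coding theorem [22] gives an inner code of large length $\ell_0$, rate $R'$, type close to $q$, and maximal error below $\epsilon/2$ at $\theta_0$. Infinite-dimensional outputs can first be truncated with an arbitrarily small loss in $\chi$. By continuity, the error is below $\epsilon$ on a compact interval $\Theta$ around $\theta_0$.

Concatenate with a Gilbert–Varshamov outer code of length $b$ and relative distance $4\epsilon$. The total rate is at least $(1-4\epsilon)R'-1/\ell_0>R$. The inner errors are independent, so Hoeffding's inequality bounds the decoding error by $e^{-2\epsilon^2b}$ on $\Theta$. Other block lengths are obtained by padding.

*Estimation.* By (6), there are bounded $L_x$ such that

$$\dot\mu=\sum_xq_x\operatorname{tr}L_x\dot\sigma_x,\qquad v=\sum_xq_x\operatorname{Var}_{\sigma_x}L_x$$

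satisfy $2\dot\mu-v>J$. Hence $\dot\mu>0$ and $\dot\mu^2>Jv$.

Suppose the codeword, of length $\ell$, is known. Measure $L_x$ on each letter and average the outcomes. Given $\epsilon'>0$, shrink $\Theta$ and take the type close enough to $q$. On $\Theta$, the mean $\mu(\theta)$ of this average then has slope at least $\dot\mu-\epsilon'$, and its variance is at most $(v+\epsilon')/\ell$. Clip the average to $\mu(\Theta)$ and apply $\mu^{-1}$. The mean squared error is at most

$$\frac{v+\epsilon'}{\ell(\dot\mu-\epsilon')^2}<\frac1{\ell J}$$

for small $\epsilon'$.

Finally, implement the decoder with the square roots of its measurement operators. By the gentle measurement lemma [22], decoding first and using the decoded word changes this error by an exponentially small amount. ∎

## Appendix C. Proof of Theorem 1

*Achievability.* Since $\mathcal F((1-t)\rho+t\rho')\ge(1-t)\mathcal F(\rho)$, we may assume that $\rho$ has full rank. Take $\Psi_k$ from Proposition 2, with $k$ large, and use the encoding of [23].

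Decompose $\Psi_k^{\otimes t}=\bigoplus_T\sqrt{w_T}\,\Phi_T$ over the type classes of its Schmidt basis. Each $\Phi_T$ is maximally entangled, with marginal $\pi_T$. A letter $x$ is a unitary $S_x$ on the input that applies a sign and a discrete Weyl operator in each class. Applying $S_x$ to the input is the same as applying $S_x^{\mathsf T}$ to the idler. For every $\theta$, the output is therefore

$$\sigma_{x,\theta}=S_x^{\mathsf T}\,\omega_{k,\theta}^{\otimes t}\,(S_x^{\mathsf T})^\dagger .$$

Each letter has entropy $tH(Z^kB^k)$ and QFI $tJ_{\rm Q}(\omega_k)$.

The uniform average of the letters is $\sum_Tw_T\,\pi_T\otimes\mathcal N^{\otimes kt}(\pi_T)$. Its entropy is at least $tH(Z^k)+tH(B^k)-H(w)$, and $H(w)=O(\log t)$ for fixed $k$. Thus $\chi\ge tI(Z^k;B^k)-O(\log t)$. Take $t$ large and apply Proposition 3.

*From error to QFI.* Let codes achieve $(R,J)$, and let $\sigma_\theta^{(n)}$ be the receiver's state before its final measurement, averaged over messages. We claim that there are $\theta_n\to\theta_0$ with

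$$J_{\rm Q}(\sigma^{(n)}_{\theta_n})\ge nJ(1-o(1)). \tag{20}$$

Assume $J>0$. Clip the estimate to $[\theta_0-n^{-1/4},\theta_0+n^{-1/4}]$, which does not increase the error for $\theta$ in that interval. Let $L$ be the first-moment operator of the resulting measurement. Its variance is at most the mean squared error. The bias is $O(n^{-1/2})$ at both endpoints. By the mean value theorem, $\operatorname{tr}L\dot\sigma^{(n)}_{\theta_n}=1+O(n^{-1/4})$ at some interior point. Now (6) gives (20).

*Converse.* Purify the whole protocol, including feedback, and call its final state $\Omega_\theta$. At $\theta_n$, let $\rho_j$ be the $j$-th channel input and $\bar\rho_n=n^{-1}\sum_j\rho_j$.

Let $h$ be admissible at $\theta_n$, and let $h_j$ be its copy on the $j$-th environment. Then $\dot\Omega-i\sum_jh_j\Omega=\sum_jv_j$, where $v_j$ is $\Omega$ with the $j$-th $V$ replaced by $G_h=\dot V-ihV$. As in [11], these vectors are orthogonal: in $\langle v_l,v_j\rangle$ with $l<j$, all later isometries cancel and leave $V^\dagger G_h=0$. Hence (7) gives

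$$J_{\rm Q}(\sigma^{(n)}_{\theta_n})\le4n\operatorname{tr}\bar\rho_nG_h^\dagger G_h. \tag{21}$$

For the rate we follow [24]. Let $X$ be the message and $B'$ the receiver's systems before use $j$. That use increases the receiver's information about $X$ by

$$I(X;B_j|B')\le I(XB';B_j)\le\mathcal I_{\theta_n}(\rho_j).$$

Sending feedback does not increase it. Fano's inequality and concavity give $R\le\mathcal I_{\theta_n}(\bar\rho_n)+o(1)$.

Pass to a subsequence with $\bar\rho_n\to\rho$, so that $R\le\mathcal I(\rho)$. For any $h$ admissible at $\theta_0$, use its continuous extension in (21). With (20), this gives $J\le\mathcal F(\rho)$. The right side of (9) is closed by compactness and upper semicontinuity. ∎

## Appendix D. Proof of Theorem 2

*Achievability.* We may take $\rho$ of full rank, $0<R<\mathcal I_{\rm c}(\rho)$ and $J<\mathcal F(\rho)$. For large $k$, put $s=H(Z^k)/k$ and choose $r$ and $\delta>0$ with

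$$R+\delta+s<r<I(Z^k;B^k)/k\le2s .$$

The code has $b$ rounds of $n_0$ uses. Every error below is exponentially small in $n_0$, uniformly on a fixed interval $\Theta$. We suppress integer rounding.

*1) Coherent signalling.* Take the code of Appendix C at rate $r$, with encoding unitaries $S_m$ and decoder $\{\Lambda_m\}$. The transmitter applies $\sum_m|m\rangle\langle m|\otimes S_m$. The receiver applies the isometry $\sum_m|m\rangle\otimes(S_m^{\mathsf T})^\dagger\sqrt{\Lambda_m}$.

Let $\Omega_\theta=(V_\theta^{\otimes k}\Psi_k)^{\otimes n_0/k}$. On input $|m\rangle$, the result has a real overlap of at least $1-P_{\rm e}$ with $|m\rangle|m\rangle\Omega_\theta$, because $\sqrt{\Lambda_m}\ge\Lambda_m$. The transmitter keeps $|m\rangle$, so the error vectors for different $m$ are orthogonal and the bound extends to superpositions. The round therefore implements $n_0r$ coherent bits $|m\rangle\mapsto|m\rangle|m\rangle$. It also leaves $\omega_{k,\theta}^{\otimes n_0/k}$ at the receiver, uncorrelated with the data.

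*2) Conversion.* We use two exact protocols of Harrow [25]. One coherent bit creates one ebit. Two coherent bits and one ebit transmit one qubit and leave two ebits. Since $2(R+\delta)<r$, a round can transmit $n_0(R+\delta)$ qubits, spending that many ebits and leaving $n_0r$ new ones.

*3) Renewing the probe.* We use entanglement dilution [26]. In $\Psi_k^{\otimes n_0/k}$, keep the type classes whose sizes lie between $2^{n_0(s-\delta/4)}$ and $2^{n_0(s+\delta/4)}$. Delete fewer than $D=2^{n_0(s-\delta/2)}$ Schmidt vectors from each, so that its size becomes a multiple of $D$. The discarded weight is exponentially small.

Up to local isometries, what remains is a maximally entangled state of rank $D$, tensored with a state of Schmidt rank at most $2^{n_0\delta}$. The next probe thus costs at most $n_0s$ ebits and $n_0\delta$ transmitted qubits. Since $s+R+\delta<r$, each round supplies the next one and also carries $n_0R$ data qubits.

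*4) Starting.* The first round needs $O(n_0)$ transmitted qubits. Since $\mathcal I_{\rm c}(\rho)>0$, the quantum coding theorem [27] and continuity give, for any $\epsilon>0$, a fixed code that implements a qubit channel $\mathrm{id}+\mathcal G_\theta$ with $\|\mathcal G_\theta\|_\diamond\le\epsilon$ on some $\Theta$. Concatenate it with positive-rate quantum codes of length $\ell$ that correct $\gamma\ell$ errors, where $\gamma>0$ is fixed [28].

Expand $(\mathrm{id}+\mathcal G_\theta)^{\otimes\ell}$. Error correction turns a term with between $1$ and $\gamma\ell$ factors $\mathcal G_\theta$ into a multiple of the identity map. That multiple is zero, because $\mathcal G_\theta$ has traceless outputs. The terms with more factors have total norm at most $2^\ell\epsilon^{\gamma\ell}$, which decays exponentially for small $\epsilon$. The start therefore takes $O(n_0)$ uses, independently of $b$.

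No step uses feedback. At the end, the receiver applies the estimator of Appendix B to its $bn_0/k$ copies of $\omega_{k,\theta}$. Letting $n_0\to\infty$ and then $b\to\infty$ shows that $(R,J)\in\mathcal Q$.

*Degradable channels.* Here $\mathcal I_{\rm c}$ is nonnegative, concave and subadditive [29]. If the capacity is positive, mixing any $\rho$ with a small amount of an optimal input makes $\mathcal I_{\rm c}$ positive. This gives the achievability of (10).

For the converse, let $X$ be the reference of the message, and let $F$ be the system discarded by the encoder. At $\theta_0$, purity gives

$$I(XF\rangle B^n)-I(X\rangle B^n)=H(F|E^n).$$

This is nonnegative, since degradability gives $H(F|E^n)\ge H(F|B^n)$ and weak monotonicity gives $H(F|E^n)+H(F|B^n)\ge0$. Data processing and continuity now yield

$$nR-o(n)\le I(X\rangle B^n)\le I(XF\rangle B^n)\le n\mathcal I_{\rm c}(\bar\rho_n).$$

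The state $\bar\rho_n$ does not depend on $\theta$, so (20) and (21) finish the proof as in Appendix C. ∎

## Appendix E. Proof of Theorem 3

*Reduction to Fock-diagonal inputs.* Let $V$ be a minimal dilation of $\mathcal N_0$ restricted to at most $d$ photons, and put $V_\Delta=VU_\Delta$. Admissibility means $V^\dagger hV=\hat n$, and then $G_h^\dagger G_h=V^\dagger h^2V-\hat n^2$ at $\Delta=0$. An admissible $h$ is feasible in (12), with the same cost for diagonal inputs. Hence $\mathcal F(p)\ge\mathcal F_d(p)$.

By covariance and uniqueness of minimal dilations, $VU_\phi=(U_\phi\otimes S_\phi)V$ for unitaries $S_\phi$ on $E$. Given $h$ feasible in (12), let $\bar h$ be the average of $S_\phi^\dagger hS_\phi$ over $\phi=2\pi l/(d+1)$, $0\le l\le d$. Then $V^\dagger\bar hV=\hat n$. By operator convexity of the square, $V^\dagger\bar h^2V$ is at most the diagonal part of $V^\dagger h^2V$.

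Thus every $\rho$ with diagonal $p$ has $\mathcal F(\rho)\le\mathcal F_d(p)=\mathcal F(p)$. Concavity and covariance also give $\mathcal I(\rho)\le\mathcal I(p)$.

*Converse.* Given a code, apply to each input mode the channel that replaces the part with more than $d$ photons by the vacuum. This does not increase the energy. For $d=d_n$ large enough, it changes both errors by at most $n^{-2}$, uniformly in $\Delta$.

Let $p^{(n)}$ be the diagonal of the new average input. Fano's inequality, (20) and (21) give

$$R\le\mathcal I(p^{(n)})+o(1),\qquad J\le\mathcal F_{d_n}(p^{(n)})+o(1).$$

So $(R,J)$ lies in the closure of (13).

*Achievability.* By mixing, we may assume that $p$ has full support and mean below $N_s$. All output entropies are finite, so Appendices C and D give codes for an interval $\Theta$ around $0$. The unitaries $S_m$ preserve the input marginal of the probe, so the energy constraint holds for large $k$. For the starting code of Appendix D, truncate $B$ to a finite dimension at which $\mathcal I_{\rm c}$ is still positive. That code adds $O(d/b)$ photons per use.

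To cover the whole circle, prepend $\lceil\sqrt n\rceil$ coherent pilots of amplitude one. Their heterodyne outcomes are independent and sub-Gaussian, with mean $\sqrt\eta A_1e^{i\Delta}\ne0$. The argument $\hat\Delta_0$ of their average satisfies $\Delta-\hat\Delta_0\in\Theta$, except with probability $e^{-\Omega(\sqrt n)}=o(1/n)$. The receiver rotates the remaining modes by $-\hat\Delta_0$ and runs the local code.

Finally, the pure dephasing channel is degradable. It has $\mathcal I_{\rm c}(p)>0$ whenever $p_0p_1>0$, because its environment states are pure and $\tau_0,\tau_1$ are not orthogonal. The last part of Appendix D, with the same truncation and phase averaging, gives the claim about $\mathcal Q$. ∎

## Appendix F. Proof of Proposition 4

By covariance take $\Delta=0$. It suffices to bound $(\operatorname{tr}L\dot\sigma)^2$ by the stated multiple of $\operatorname{tr}L^2\sigma$. Both quantities are continuous under bounded strong convergence of $L$. By Kaplansky's density theorem, we may therefore take a finite sum of $n$-mode Weyl operators,

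$$L=\sum_\xi l_\xi\otimes W(\xi),\qquad l_{-\xi}=l_\xi^\dagger .$$

The $l_\xi$ act on the idler in (a) and are scalars in (b).

*1) Expansion of the second moment.* Put $T_\xi=e^{-\nu|\xi|^2/2}\,l_\xi\otimes W(\sqrt\eta\,\xi)$ and $Y=\sum_\xi T_\xi$. For a pair $(\xi,\zeta)$ write $z=\sum_j\bar\xi_j\zeta_j$. For an entire function $f$ of two variables, define

$$\mathsf K[f]=\sum_{\xi,\zeta}f(z,\bar z)\,T_\xi^\dagger T_\zeta .$$

We have $\mathsf K[z^k\bar z^l]\ge0$, because $z^k\bar z^l$ is the Gram kernel of the vectors $\xi^{\otimes k}\otimes\bar\xi^{\otimes l}$. From (1) and $W(\xi)^\dagger W(\zeta)=e^{(z-\bar z)/2}W(\zeta-\xi)$, we get

$$(\mathcal L^{\otimes n})^\dagger(L^2)=\mathsf K\big[e^{c_1z+c_2\bar z}\big],\qquad c_1=N_a+1-\eta,\quad c_2=N_a. \tag{22}$$

*2) The slope.* Let $D_j=[a_j,Y]=\sqrt\eta\sum_\xi\xi_jT_\xi$. Since $T_\xi^\dagger=T_{-\xi}$,

$$\sum_jD_j^\dagger D_j=\eta\,\mathsf K[z],\qquad \sum_jD_jD_j^\dagger=\eta\,\mathsf K[\bar z].$$

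The slope is $\dot\mu=\operatorname{tr}L\dot\sigma=-i\langle[\sum_j\hat n_j,Y]\rangle$, with the expectation taken in the input. The commutator has the two forms

$$\sum_j(a_j^\dagger D_j-D_j^\dagger a_j)=\sum_j(D_ja_j^\dagger-a_jD_j^\dagger).$$

The Cauchy–Schwarz inequality, applied to each form, gives

$$\dot\mu^2\le4\eta nN_s\,\langle\mathsf K[z]\rangle,\qquad \dot\mu^2\le4\eta n(N_s+1)\,\langle\mathsf K[\bar z]\rangle. \tag{23}$$

By (22), $\operatorname{tr}L^2\sigma\ge c_1\langle\mathsf K[z]\rangle+c_2\langle\mathsf K[\bar z]\rangle$. This proves (a), and also (b) for $N_a=0$.

*3) An identity without an idler.* When the $l_\xi$ are scalars,

$$T_\xi^\dagger T_\zeta=e^{\eta(z-\bar z)/2}M_{\xi\zeta},\qquad M_{\xi\zeta}=\bar l_\xi l_\zeta\,e^{-\nu(|\xi|^2+|\zeta|^2)/2}\,W(\sqrt\eta(\zeta-\xi)).$$

The substitution $(\xi,\zeta)\mapsto(-\zeta,-\xi)$ leaves $M_{\xi\zeta}$ unchanged and exchanges $z$ and $\bar z$. If $u+v=\eta$, then

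$$(z-\bar z)\,e^{-uz+v\bar z}\,e^{\eta(z-\bar z)/2}=(z-\bar z)\,e^{(v-u)(z+\bar z)/2}$$

is odd under this exchange. Hence $\mathsf K[(z-\bar z)e^{-uz+v\bar z}]=0$. We may therefore replace the function in (22) by

$$f=e^{c_1z+c_2\bar z}+c_2(z-\bar z)\,e^{-uz+v\bar z}. \tag{24}$$

The linear part of $f$ is $(c_1+c_2)z=\nu z$. If all Taylor coefficients of $f$ are nonnegative, then $\operatorname{tr}L^2\sigma\ge\nu\langle\mathsf K[z]\rangle$, and (23) proves (b).

*4) Nonnegativity.* The coefficient of $z^k\bar z^l/(k!\,l!)$ in (24) is

$$c_1^kc_2^l-(-1)^kc_2\big(k\,u^{k-1}v^l+l\,u^kv^{l-1}\big). \tag{25}$$

Assume $N_a>0$ and $N_a\ge2\eta-1$. The latter condition says that $\eta\le c_1$. We can therefore choose $u+v=\eta$ with $0\le v\le c_2/2$ and $0\le u\le c_1-c_2/2$. For odd $k$, (25) is then nonnegative.

For even $k$, put $\lambda=1-c_2/(2c_1)\in[1/2,1)$. The subtracted term, divided by $c_1^kc_2^l$, is at most

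$$2^{1-l}\big[k(1-\lambda)\lambda^{k-1}+l\lambda^k\big].$$

This quantity is at most one in each case:

- For $l\ge1$, it is at most $l\,2^{1-l}\le1$, since $k(1-\lambda)\lambda^{k-1}+\lambda^k\le1$.
- For $l=0$ and $k\ge2$, maximizing over $\lambda$ bounds it by $2(1-1/k)^{k-1}\le1$.
- For $k=l=0$, it vanishes. ∎

## Appendix G. Proof of Corollary 2

The converse follows from the capacity formula, the truncation of Appendix E, (20) and Proposition 4(a).

For achievability, let $p$ be the thermal distribution of mean $N_s$, conditioned on at most $d$ photons. Let $\varphi=\sum_j\sqrt{p_j}|j\rangle|j\rangle$. Lower semicontinuity of mutual information gives $\liminf_d\mathcal I(p)\ge C_{\rm E}$.

Let $c$ be the lowering operator of the idler, truncated at $d$. Take $L=i(c^\dagger a^\dagger-ca)$, with $a$ acting on the output. Identity (19) remains valid for this $L$, because $\psi$ lies in its domain. Hence $\mathcal F_d(p)\ge(\operatorname{tr}L\dot\omega)^2/\langle\Gamma(L)\rangle$. The vector $\mathcal L^\dagger(L)\varphi$ stays in the truncated space, and (1) gives

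$$\operatorname{tr}L\dot\omega=2\sqrt\eta\,\langle ca\rangle_\varphi,\qquad \langle\Gamma(L)\rangle=N_a\langle c^\dagger c\rangle+(N_a+1-\eta)\langle cc^\dagger\rangle .$$

As $d\to\infty$, the three expectations tend to $\sqrt{N_s(N_s+1)}$, $N_s$ and $N_s+1$. Thus $\liminf_d\mathcal F_d(p)\ge J_{\rm E}$. Since also $H(p)\to g(N_s)$, both claims follow from Theorem 3. ∎

## Appendix H. Proof of Theorem 4

*(a)* By rescaling and continuity, assume $\mathbb E|\alpha|^2<N_s$. The pilots of Appendix E reduce the problem to an interval around $\Delta=0$. Define

$$v(\alpha)=\tfrac12(2N_a+1-\eta A_1^2)+\eta(1-A_2)|\alpha|^2,\qquad w(\alpha)=\frac{\sqrt{2\eta}\,A_1|\alpha|}{v(\alpha)},$$

so that $\mathbb E[w^2v]=J_{\rm sq}$.

A letter is a block $(\alpha_1,\dots,\alpha_k)$ of independent symbols. Let $\hat q_j,\hat p_j$ be the quadratures parallel and perpendicular to $\alpha_j$, with vacuum variance $1/2$. Put $w_j=w(\alpha_j)$, $v_j=v(\alpha_j)$ and $u_j=w_j/\|w\|$.

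Starting from the vacuum, squeeze the collective quadrature $\sum_ju_j\hat p_j$ to variance $e^{-2r}/2$, and then displace mode $j$ by $\alpha_j$. If $w=0$, omit the squeezing. The squeezer adds $u_j^2\sinh^2r$ photons to mode $j$, and $\sinh^2r$ photons to the whole block.

By symmetry, $\mathbb Eu_j^2\le1/k$. Given $\alpha_j$, the state of mode $j$ therefore tends to $|\alpha_j\rangle$ as $k\to\infty$. Since the symbols are independent,

$$I(\alpha^k;B^k)\ge\sum_jI(\alpha_j;B_j)=k\chi-o(k).$$

For sensing, use $L=\sum_jw_j\hat p_j$ at the output. It may be used in (6), as the limit of $t^{-1}\sin(tL)$, because all moments are finite. We have

$$\mathcal N^\dagger(\hat p)=\sqrt\eta A_1\hat p,\qquad \mathcal N^\dagger(\hat p^2)=\tfrac\eta2\big[(1+A_2)\hat p^2+(1-A_2)\hat q^2\big]+\tfrac\nu2 .$$

The mean of $L$ has slope $\sqrt{2\eta}A_1\sum_jw_j|\alpha_j|=\sum_jw_j^2v_j$. Squeezing changes the second moments of mode $j$ by $O_r(u_j^2)$, so

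$$\operatorname{Var}L=\sum_jw_j^2v_j+\tfrac12\eta A_1^2e^{-2r}\|w\|^2+O_r(1).$$

By (6), the average QFI of a letter is at least $k[J_{\rm sq}-O(e^{-2r})]-O_r(1)$. Take $r$ large, then $k$ large, and apply Proposition 3. The energy constraint holds because the codeword types are close to the letter distribution.

*(b)* Truncate the code as in Appendix E. Let $\sigma_\phi$ be the average output given the phases $\phi=(\phi_1,\dots,\phi_n)$. For a bounded $L$, put $m(\phi)=\operatorname{tr}L\sigma_\phi$. For finite $\kappa$, the slope of the mean of $L$ has the two forms

$$\dot\mu=\mathbb E\sum_j\partial_jm(\Phi)=\operatorname{Cov}\Big(m(\Phi),\ \kappa\sum_j\sin(\Phi_j-\Delta)\Big).$$

Proposition 4(b), applied to the first form, gives $\dot\mu^2/(nJ_0)\le\mathbb E\operatorname{Var}_{\sigma_\Phi}L$. The Cauchy–Schwarz inequality, applied to the second, gives $\dot\mu^2/(n\kappa A_1)\le\operatorname{Var}m(\Phi)$. Adding them,

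$$\operatorname{Var}L\ge\frac{\dot\mu^2}n\Big(\frac1{J_0}+\frac1{\kappa A_1}\Big).$$

This step is the multimode form of the splitting argument in [1, Appendix E]. For $\kappa=\infty$, the inequality is Proposition 4(b) itself. Now (6) and (20) give (17).

*(c)* The classical capacity of $\mathcal L$ is $g(\eta N_s+N_a)-g(N_a)$ [20]. Together with (b), this proves the converse.

For achievability, choose finite constellations that converge weakly to the circular Gaussian law, with mean energies tending to $N_s$ from below. Each coherent state has output entropy $g(N_a)$. The average output tends to the thermal state of mean $\eta N_s+N_a$. Lower semicontinuity of entropy then shows that $\chi$ tends to the capacity. Since $\kappa=\infty$, (16) equals $4\eta\,\mathbb E|\alpha|^2/\nu$, which tends to $J_0$. ∎
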